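# Stable Throughput of a Band-Merging Cooperative Cognitive Radio over All Causal Protocols, up to Constant Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cognitive user with perfect sensing relays packets for $M$ buffered primary users on orthogonal bands, and merges idle bands to send its own packets. For $M=2$, El Shafie, Khattab and Poor optimized this system over constant admission probabilities. We determine the maximum secondary stable throughput over all causal protocols, for every $M$, up to a factor depending only on $M$ and $\delta$. Here $\delta>0$ is a lower bound on the primary arrival rates, the success probabilities of the relaying links, and the probability that a primary transmission is decoded by nobody. The outer bound allows knowledge of all queue lengths, whereas the matching protocol bases its admissions on sensing alone. Suppose that secondary packets need all bands, that $k$ barely audible primary users are within $\epsilon$ of saturation, and that one audible user with a weak relaying link is within $\epsilon^2$. The best possible gain over constant admission then has order $1/(\epsilon\ln(1/\epsilon))$ for $k=1$, $\sqrt{\ln(1/\epsilon)}/\epsilon$ for $k=2$, and $\epsilon^{-2k/(k+2)}$ for $k\ge3$.

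## I. Introduction

A cognitive radio that relays primary traffic gains some control over the spectrum left to it. The resulting throughput, and the use of idle bands by buffered nodes, are studied in [1]–[6].

In [1], a secondary transmitter forwards the failed packets of one primary user. The authors of [2] treat two primary users on a multiple-access channel. In [3], El Shafie *et al.* place two primary users on orthogonal bands, which the secondary user may merge when both are idle. Failed packets are admitted with constant probabilities, so the primary queues are independent and the stability region follows from a family of linear programs. In [4], merging is extended to $M$ bands without relaying. Dynamic cooperation with one primary user is optimized in [5]. In [6], Chatzidiamantis *et al.* prove, again for one primary user, that randomized decisions based on the current sensing outcome lose nothing against general policies.

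In this work, we ask how far any causal protocol can improve on [3] in the same physical model. Adaptive admission can make idle periods coincide, but every admitted packet must later be forwarded. We prove a lower bound on the cost of such coincidences and construct a protocol that meets it. This gives the optimal throughput up to constants, under the nondegeneracy condition (2) below, uniformly as the primary loads approach their limits. To our knowledge, no such characterization was known even for two bands. It implies that the optimum is at most of the order of the $M$th root of the constant-admission throughput, and that this order is attained.

The proofs use classical random-walk tools [7]–[9], including last-exit decompositions and the estimation of hitting probabilities by ratios of expected numbers of visits.

Section II gives the model. Section III states and proves the main result, Section IV evaluates the gains, and Section V concludes.

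## II. System Model

We use the model of [3] with $M$ bands. Time is slotted, and all buffers are infinite and initially empty. Primary user $m$ has Bernoulli arrivals $A_m(t)$ of mean $\lambda_m$. It transmits on band $m$ whenever its queue $Q_m$ is nonempty. Otherwise the band is *idle*.

With probability $p_m$, the channel lets the primary destination decode, and we write $D_m(t)=1$. With probability $r_m$, it lets only the secondary user decode, and we write $O_m(t)=1$. In the latter case the secondary user may admit the packet to its $m$th relaying queue, a decision denoted by $a_m(t)\in\{0,1\}$. Thus

$$Q_m(t+1)=\big(Q_m(t)-D_m(t)-a_m(t)O_m(t)\big)^++A_m(t).\tag{1}$$

The *inputs* $A_m(t)$ and $(D_m(t),O_m(t))$ are independent of each other, across bands and across slots.

Sensing and feedback are error-free. In each slot, the secondary user may send one of its own packets over a nonempty set $S$ of idle bands, with success probability $f_S$. On every other idle band $m$ it may send a packet from relaying queue $m$, with success probability $g_m$. These choices are made without knowledge of the current fading. Its own arrivals are Bernoulli of mean $\lambda_{\rm s}$.

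A *causal protocol* may use private randomness and the entire past, including all queue lengths. Its admissions may also use the inputs of the current slot. Under *constant admission*, the $a_m(t)$ are independent coin tosses with a fixed bias for each band. For $M=2$, this class contains the protocol of [3].

## III. Stability Analysis and Problem Formulation

A queue is stable if the distributions of its length are tight. We use Loynes' theorem [10]: *a queue with jointly stationary and ergodic arrivals and offered services is stable if the mean arrival rate is below the mean service rate.* Let $\lambda_{\rm s}^*$ be the supremum of the $\lambda_{\rm s}$ for which some causal protocol keeps all queues stable. Let $\lambda_{\rm s}^{\rm c}$ be the same supremum under constant admission.

Put $\epsilon_m=p_m-\lambda_m$. Let $U_m=1-\lambda_m/(p_m+r_m)$, the idle probability under full admission. Band $m$ is *weak* if $g_m<p_m$, and *strong* otherwise. Define

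$$(F_m,b_m)=\begin{cases}\big(\epsilon_m/p_m,\ \ \epsilon_m/(p_m-g_m)\big),& m\text{ weak},\\ \big(U_m-r_m(1-U_m)/g_m,\ \ \infty\big),& m\text{ strong}.\end{cases}$$

As shown below, $F_m$ bounds the time left for secondary packets on band $m$, and $b_m$ bounds the idle time that relaying can sustain. We assume that, for some $\delta>0$ and all $m$,

$$\lambda_m\ge\delta,\qquad g_m\ge\delta,\qquad p_m+r_m\le1-\delta,\qquad F_m>0.\tag{2}$$

The last condition says that the primary load is strictly supportable, and it implies $U_m>0$. The quantities $F_m$, $r_m$ and $f_S$ may be arbitrarily small. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on $M$ and $\delta$.

For a nonempty set $S$, a band $m\in S$ and $x\ge1/U_m$, let

$$P_S=\prod_{j\in S}U_j,\qquad u_S(t)=\prod_{j\in S}\big(U_j+t^{-1/2}\big),$$

$$\Gamma_{m,S}(x)=\int_{x/U_m}^{2x^2}u_S(t)\,dt,\qquad K_{m,S}=\int_{1/U_m}^{\infty}\frac{dx}{\Gamma_{m,S}(x)}.$$

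**Theorem 1.** *Under (2),*

$$\lambda_{\rm s}^*\asymp\max_S f_S\Phi_S,\qquad \Phi_S=\min\Big\{P_S,\ \min_{m\in S}F_m,\ \min_{m\in S}\frac{b_m}{K_{m,S}}\Big\},\tag{3}$$

$$\lambda_{\rm s}^{\rm c}\asymp\max_S f_S\Psi_S,\qquad \Psi_S=\min\Big\{\min_{m\in S}F_m,\ \prod_{m\in S}\min(U_m,b_m)\Big\}.\tag{4}$$

*The order in (3) is achieved by a protocol whose admission decisions use only the system parameters, coin tosses and the sensed busy/idle states.*

**Intuition:** $K_{m,S}$ is the number of idle slots that a weak band $m$ must have for each slot in which all of $S$ is idle. A backlog of size $x$ builds up in about $x^2$ slots, and removing it takes about $x/U_m$ slots. The removal must therefore begin before the secondary user knows whether the other bands will empty. It produces about $x$ idle slots on band $m$, but on average only about $\Gamma_{m,S}(x)$ jointly idle slots. The integral $K_{m,S}$ adds these prices over all scales.

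### A. Primary User Operation

Let $Y_m$ be the copy of $Q_m$ with the same inputs and $a_m\equiv1$. Since (1) is monotone, $Q_m$ lies between $Y_m$ and the copy with $a_m\equiv0$. The same holds for copies restarted from $Q_m(t)$. The $Y_m$ are independent birth–death chains and are reversible in stationarity.

All these copies are queues with a fixed service probability $\mu$. For such a queue, let $q_s(y)$ be the probability of being empty $s$ slots after having length $y$. Let $\tau$ be the return time to $0$. The *age* of a queue is the time since it was last empty.

**Lemma 1.** *Let $\delta\le\lambda<\mu\le1-\delta$, $\Delta=\mu-\lambda$ and $s\ge1$.*

*(a) $q_s(y)$ is nonincreasing in $y$, $q_s(0)$ is nonincreasing in $s$, and $q_s(0)\asymp\Delta+s^{-1/2}$.*

*(b) If $y^2\le s$, then $q_s(y)\gtrsim s^{-1/2}$.*

*(c) If $s\le4\Delta^{-2}$, then $\Pr\{\tau>s\}\gtrsim s^{-1/2}$. For every $s$ and $0\le n\le s$, $\Pr\{\tau\le n+s\mid\tau>n\}\gtrsim1$.*

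*(d) For integers $B\ge4$, an initially empty queue is nonempty throughout $[2s,Bs]$ with probability $\lesssim B^{-1/2}$.*

*(e) Let $C_0$ be the least power of two exceeding $64/\delta^2$. If $x\ge\max(\Delta s,\sqrt s)$ and $y\ge C_0x$, then $q_s(y)\lesssim x^{-1}e^{-y/x}$.*

*Proof.* Away from $0$, the queue moves as a walk $W_n$ with up probability $\alpha=\lambda(1-\mu)$ and down probability $\beta=\mu(1-\lambda)=\alpha+\Delta$. Both of these, and the holding probability, are at least $\delta^2$. The hitting-time theorem [8] states that this walk, started at $0$, first reaches $-1$ at time $n$ with probability $\Pr\{W_n=-1\}/n$.

Put $\rho=1-(\sqrt\beta-\sqrt\alpha)^2$. Comparing path weights gives

$$\Pr\{W_n=-1\}=\rho^n\sqrt{\beta/\alpha}\,\Pr\{\tilde W_n=-1\},$$

where $\tilde W$ steps each way with probability $\sqrt{\alpha\beta}/\rho$. The last probability is $\asymp n^{-1/2}$ by the local limit theorem. This is uniform because all three step probabilities are bounded below. Hence

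$$\Pr\{\tau=n\}\asymp\rho^nn^{-3/2},\qquad 1-\rho\asymp\Delta^2,\qquad\rho\ge\delta^2.$$

This gives $\Pr\{\tau>n\}\lesssim\rho^n(n+1)^{-1/2}$ and the first part of (c). For $n\le s$ it also gives $\Pr\{n<\tau\le n+s\}\gtrsim\rho^{n+s}s^{-1/2}$, and the second part follows.

The monotonicity claims in (a) follow from that of (1). Decomposing at the last empty slot,

$$\sum_{j=0}^nq_j(0)\Pr\{\tau>n-j\}=1.\tag{5}$$

Thus $q_s(0)\le1/\sum_{i=0}^s\Pr\{\tau>i\}\lesssim\Delta+s^{-1/2}$. Also, $q_s(0)$ is at least its limit $\Delta/\mu$. If $s\le\Delta^{-2}$, take $n=Cs$ in (5). For a large constant $C$, the terms with $j<s$ total at most $1/2$. The others total $\lesssim q_s(0)\sqrt s$. This proves (a).

The walk has negative drift, so $\Pr\{W_{y^2}\le-y\}\gtrsim1$. This follows from the Berry–Esseen theorem for large $y$, and by forcing downward steps for bounded $y$. Restarting at the hitting time of $0$ and applying (a) proves (b).

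For (d), put $n=(B-2)s$. Decomposing at the last empty slot before $2s$ and using (5), the probability is at most

$$\Pr\{\tau>n\}\sum_{j<2s}q_j(0)\le\frac{\sum_{j<2s}q_j(0)}{\sum_{j\le n}q_j(0)}\lesssim\frac{\Delta s+\sqrt s}{\Delta n+\sqrt n}\lesssim B^{-1/2}.$$

For (e), the stationary law $\nu$ satisfies $\nu(z)/\nu(0)\ge\delta(\alpha/\beta)^z\ge\delta e^{-\Delta z/\delta^2}$. By monotonicity and reversibility,

$$\frac{\delta y}{2}e^{-\Delta y/\delta^2}q_s(y)\le\sum_{y/2\le z\le y}\frac{\nu(z)}{\nu(0)}q_s(z)\le\Pr\{Q(s)\ge y/2\mid Q(0)=0\}.$$

Here $Q(s)$ is at most one plus the largest backward partial sum of arrivals minus offered services. Hoeffding's maximal inequality [9] bounds the right side by $e^{-y^2/(32s)}$. The hypotheses give $y^2/(32s)\ge(C_0/64)\,y\,(\Delta+1/x)$, which proves (e). ∎

For $Y_j$ we write $q_s^j$. Its value of $\Delta$ is $\Delta_j=(p_j+r_j)U_j\in[\delta U_j,U_j]$. Hence $\prod_{j\in S}q^j_s(0)\asymp u_S(s)$.

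When $S$ is fixed, we drop it from the notation and number its bands so that $U_1\le U_2\le\cdots$. The function $u$ decreases to $P$ and satisfies $u(2t)\gtrsim u(t)$. The range of integration in $\Gamma_m(x)$ contains $[x/U_m,2x/U_m]$ and $[x^2,2x^2]$, so

$$\Gamma_m(x)\gtrsim(x/U_m)\,u(x/U_m)+x^2u(x^2).\tag{6}$$

Moving either limit outward by a constant factor therefore changes $\Gamma_m$ by at most a constant factor. In particular, $\Gamma_m(2x)\asymp\Gamma_m(x)$. We may thus interchange sums and integrals, and

$$K_m\asymp\sum_{\text{dyadic }x\ge1/U_m}\frac{x}{\Gamma_m(x)},\tag{7}$$

where "dyadic" means a power of two.

### B. Secondary User Operation

Consider a stable protocol. Each queue grows by at most one packet per slot, so its expected length is $o(t)$. A *frequency* is a limit of time-averaged probabilities. We take these limits along one subsequence on which all of the countably many averages used below converge.

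Let $\pi_m$, $J_S$ and $z_S$ be the frequencies with which band $m$ is idle, all bands of $S$ are idle, and a secondary packet is sent over $S$. Flow balance at $Q_m$ shows that packets are admitted at rate $\lambda_m-p_m(1-\pi_m)=p_m\pi_m-\epsilon_m$. They must all be forwarded, so

$$\sum_{S\ni m}z_S\le\varphi_m(\pi_m):=\pi_m-\frac{p_m\pi_m-\epsilon_m}{g_m}.$$

We always have $\pi_m\le U_m$. For a strong band, $\varphi_m$ is nondecreasing and $\varphi_m(U_m)=F_m$. For a weak band, $\pi_m\ge\epsilon_m/p_m$, and $\varphi_m$ decreases from $F_m$ at $\epsilon_m/p_m$ to zero at $b_m$. Therefore

$$\lambda_{\rm s}\le\sum_Sf_Sz_S,\quad z_S\le\min\Big\{J_S,\min_{m\in S}F_m\Big\},\quad J_S\le P_S,\quad\pi_m\le\min(U_m,b_m).\tag{8}$$

Conversely, suppose that an admission rule makes the primary queues, together with its memory, a positive recurrent aperiodic Markov chain. Suppose that it admits everything on strong bands and that

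$$\pi_m\le\epsilon_m/p_m+\delta b_m/2\quad\text{on weak bands.}\tag{9}$$

Then $\varphi_m(\pi_m)\ge F_m/2$ for all $m$, because $g_m\ge\delta$. Fix $S$. When all its bands are idle, reserve them for the secondary queue by an independent coin toss, so that reservations have frequency $\min\{J_S,\frac14\min_{m\in S}F_m\}$. Offer all other idle slots to the relaying queues. By Loynes' theorem, all queues are stable whenever

$$\lambda_{\rm s}<f_S\min\Big\{J_S,\ \tfrac14\min_{m\in S}F_m\Big\}.\tag{10}$$

Under constant admission, $J_S=\prod_{m\in S}\pi_m$, so (8) gives the upper bound in (4). For the lower bound, choose the bias on each weak band so that $\pi_m=\min\{U_m,\epsilon_m/p_m+\delta b_m/2\}$, and apply (10). This proves (4).

### C. Outer Bound for Causal Protocols

Together with (8), the next proposition gives the upper bound in (3).

**Proposition 1.** *For every causal protocol and every weak $m\in S$, $\pi_m\gtrsim K_{m,S}J_S$.*

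*Proof.* Write $U=U_m$ and $V(t)=\max\{Q_m(t),Y_1(t)\}$. For dyadic $y$ with $1/U<y\le1/U_1$, a *$y$-slot* is a slot in which band $m$ is idle and the age of $Y_1$ lies in $[y^2,4y^2)$. This range of $y$ is empty if $m=1$. For dyadic $y>1/U_1$, every idle slot of band $m$ is a $y$-slot. Let $\sigma(y)$ be the frequency of $y$-slots.

*Step 1: low backlogs force idle slots.* Let $T$ be a stopping time with $V(T)\le y$, and let $5y^2\le n<6y^2$. By Lemma 1(b), the no-admission copy restarted from $Q_m(T)$ is empty at $T+n$ with probability $\gtrsim1/y$. Band $m$ is then idle too.

If $y\le1/U_1$, this copy and $Y_1$ evolve independently. For each integer $d\in[y^2,4y^2)$, the age of $Y_1$ at $T+n$ equals $d$ with probability

$$q^1_{n-d}(Y_1(T))\Pr\{\tau>d\}\gtrsim y^{-2},$$

by Lemma 1(b),(c). Thus, for either range of $y$, the interval $[T+5y^2,T+6y^2)$ contains $\gtrsim y$ $y$-slots on average.

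Fix a dyadic $x\ge1/U$ and cut time into blocks of $x^2$ slots. For dyadic $y>x$, let $\phi(y)$ be the frequency, among blocks, of those containing a slot with $V\le y$. Apply the preceding estimate at the first such slot of each block. Any slot is counted $\lesssim y^2/x^2$ times, so

$$\phi(y)\lesssim y\,\sigma(y).\tag{11}$$

*Step 2: low backlogs yield few jointly idle slots.* Put $s=\lfloor x/U\rfloor$, so that $U^{-2}/2\le s\le x^2$. Put $y_i=2^iC_0x$, $I_0=[0,y_0]$, and $I_i=(y_{i-1},y_i]$ for $i\ge1$. Let $T$ be the first slot of a given block with $V\le y_i$, if there is one. We claim that, given the history before slot $T$, for $0\le n<x^2$,

$$\Pr\{V(T+n)\in I_i,\ \text{all of }S\text{ idle at }T+n+s\}\lesssim e^{-2^i}u(n+s).\tag{12}$$

By causality, the inputs from slot $T+n$ onward are independent of the earlier history. Given that history, comparison with full admission bounds the probability that $S$ is idle $s$ slots later by

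$$q_s^m(Q_m(T+n))\prod_{j\ne m}q_s^j(Y_j(T+n)).$$

The first factor is at most $q^m_s(0)\lesssim U$. Given the history before $T$, the other factors are independent, with means at most $q^j_{n+s}(0)$. This proves (12) for $i=0$.

For $i\ge1$, one of two cases holds, and Lemma 1(e) applies to each.

- If $Q_m(T+n)>y_{i-1}$, the first factor is $\lesssim x^{-1}e^{-2^i}\le Ue^{-2^i}$.
- Otherwise $m\ne1$ and $Y_1(T+n)>y_{i-1}$. The factor for $j=1$ is then $\lesssim x^{-1}e^{-2^i}\lesssim(n+s)^{-1/2}e^{-2^i}$.

Treating the remaining factors as before proves (12).

Every slot of the block with $V\in I_i$ has the form $T+n$ with $0\le n<x^2$. Summing (12) over $n$ and $i$, and averaging over blocks, gives $x^2J\lesssim\Gamma_m(x)\sum_ie^{-2^i}\phi(y_i)$. By (11),

$$J\,\frac{x}{\Gamma_m(x)}\lesssim\sum_{i\ge0}2^ie^{-2^i}\sigma(2^iC_0x).\tag{13}$$

*Step 3: adding the scales.* Sum (13) over dyadic $x\in[1/U,1/U_1]$. For fixed $i$, the terms with $2^iC_0x\le1/U_1$ count disjoint sets of idle slots, so their frequencies total at most $\pi_m$. There are at most $i+\log_2C_0$ other terms, each with frequency $\pi_m$. The sum is therefore $\lesssim\pi_m$.

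It remains to treat $x>1/U_1$. Since $u(t)\asymp P$ for $t\ge U_1^{-2}$,

$$\Gamma_m(x)\asymp Px^2+G(x),\qquad G(x)=\int_{x/U\le t\le U_1^{-2}}u(t)\,dt.$$

The function $G$ is nonincreasing, so the dyadic $x$ with $G(x)\ge Px^2$ form an initial segment. On this segment $x/G(x)$ at least doubles at each step. After it, $1/(Px)$ halves at each step. Hence the sum of $x/\Gamma_m(x)$ over dyadic $x>1/U_1$ is comparable to its largest term. By (13), $J$ times that term is $\lesssim\pi_m$. Now apply (7). ∎

### D. Proposed Protocol

Fix $S$ and put

$$\Lambda_m=\frac{K_m}{U_m}=\int_{U_m^{-2}}^\infty\frac{ds}{\Gamma_m(U_ms)}.$$

We first note that

$$1/u(U_m^{-2})\lesssim\Lambda_m,\qquad\Lambda_i\lesssim\Lambda_m\ \text{ for }i\ge m.\tag{14}$$

Let $s_0=U_m^{-2}$. The first bound comes from the range $s_0\le s\le2s_0$. For the second, $\Gamma_i(U_is)\ge\Gamma_m(U_ms)$ when $s\ge s_0$. When $U_i^{-2}\le s\le s_0$, (6) and the $m$th factor of $u$ give $\Gamma_i(U_is)\gtrsim su(s)\gtrsim\sqrt{ss_0}\,u(s_0)$. This range therefore contributes $\lesssim1/u(s_0)$ to $\Lambda_i$.

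The protocol uses a large integer $B\ge4$ and a small $\kappa>0$. They are chosen below, in this order, as functions of $M$ and $\delta$. Call $m\in S$ *gated* if it is weak and $P\Lambda_m<\kappa$. For gated $m$, let $t_m$ be the least integer $t\ge U_m^{-2}$ with $u(t)\Lambda_m\le\kappa$. Set

$$v_m=B^{M-m+1}\max\{t_i:\ i\ge m,\ i\text{ gated}\},\qquad w_m=Bv_m.$$

Then $v_m\ge BU_m^{-2}$ and $u(v_m)\Lambda_m\le\kappa$. Also $v_j\ge w_m$ for gated $j<m$. The minimality of the $t_i$ and (14) give

$$1/u(w_m)\lesssim\Lambda_m.\tag{15}$$

**Alert rule.** For gated $m$, slot $t$ is an *$m$-alert* if every band $j<m$ was idle at least once in $[t-w_m,t]$. Set $a_m(t)=1$ exactly when the current busy period of band $m$, up to and including slot $t$, contains an $m$-alert. On the other bands of $S$, admit everything.

The *baseline rule* admits nothing on weak bands and everything on strong bands. It is always used outside $S$.

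The alert rule needs only finite memory, which resets when all of $S$ is idle. Its queues are dominated by the independent, positive recurrent baseline queues. It therefore defines a positive recurrent aperiodic chain. We work with the stationary version on $t\in\mathbb Z$, obtained by starting at past times when all baseline queues are empty. The $m$-alerts depend only on the inputs of bands $j<m$.

**Proposition 2.** *Under the alert rule, $J\ge P/2$, and $\pi_m\lesssim\epsilon_m+PK_m$ for every weak $m\in S$.*

*Proof.* When a gated band $m$ is fixed, write $U,v,w$ for $U_m,v_m,w_m$.

*Step 1: the frequency of alerts.* Let $h(n)$ be the probability that $\lceil n\rceil$ given consecutive slots contain an $m$-alert. At an alert, every $Y_j$ with $j<m$ has age at most $w$. For an integer $n\ge w$, let $T$ be the first slot of $[0,n)$ with this latter property. It exists with probability at least $h(n)$.

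Condition on the empty/nonempty patterns of these $Y_j$ up to $T$. The patterns are independent renewal processes. By Lemma 1(c), each $Y_j$ is empty at some slot of $(T,T+w]$ with probability $\gtrsim1$. By Lemma 1(a), it is therefore empty at $T+s$ with probability $\gtrsim U_j+s^{-1/2}$, for every $s\ge w$.

Each $Y_j$ with $j\ge m$ is independently empty at $T+s$ with probability $U_j$. This is $\gtrsim U_j+s^{-1/2}$ because $s\ge U^{-2}$. The expected number of slots of $[0,3n]$ at which all $Y_j$, $j\in S$, are empty is $(3n+1)P$. Hence

$$h(n)\sum_{s=w}^{2n}u(s)\lesssim nP.$$

Taking $n=w$, and then $n=\lceil B^2x^2\rceil$, we obtain

$$h(w)\lesssim\frac{P}{u(w)},\qquad\frac{h(x^2)}{x^2}\lesssim\frac{P}{\Gamma_m(Bx)}\lesssim\frac{P}{\Gamma_m(x)}\quad(x\ge Uv).\tag{16}$$

The constants in (16) may depend on $B$, but not on $\kappa$.

*Step 2: three unlikely events.* Let $Z$ be the event that $Y_j(0)=0$ for all $j\in S$, so that $\Pr Z=P$. For gated $m$, put

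$$\xi_i=A_m(-i)-D_m(-i),\qquad\zeta_i=\xi_i-O_m(-i).$$

Their means are $-\epsilon_m<0$ and $-\Delta_m$, and their variances are at most one.

Let $\mathcal A_m$ be the event that some $Y_j$ with $j<m$ is nonempty throughout $[-w,-2v]$. By reversibility and Lemma 1(d), $\Pr(Z\cap\mathcal A_m)\lesssim PB^{-1/2}$.

Let $\mathcal B_m$ be the event that $\sum_{i=v+1}^s\zeta_i\ge-\Delta_ms/4$ for some $s\ge2v$. Such a sum exceeds its mean by at least $\Delta_ms/4$. Kolmogorov's inequality on the ranges $2^lv\le s\le2^{l+1}v$ gives $\Pr\mathcal B_m\lesssim1/(U^2v)\le1/B$. This event depends only on the inputs of band $m$ before slot $-v$. Therefore

$$\Pr(Z\cap\mathcal B_m)\le\Pr(\mathcal B_m)\,q_v^m(0)\,P/U\lesssim P/B.$$

The constants in these two estimates depend on neither $B$ nor $\kappa$.

For $s\ge2v$, let $\ell$ be the distance from slot $-s$ back to the last $m$-alert strictly before it. Let $\mathcal C_{m,s}$ be the event that $-s$ is an $m$-alert and

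$$\max_{0\le n<\ell}\ \sum_{i=s+1}^{s+n}\xi_i\ge\Delta_ms/4.$$

Decomposing at the first alert of an interval shows that $\mathbb E[\mathbf 1\{-s\text{ is an alert}\}\min(\ell,n)]=h(n)$ for integers $n\ge1$. The $\xi_i$ are independent of the alerts. Kolmogorov's inequality and (16) thus give

$$\Pr\mathcal C_{m,s}\lesssim\frac{h(U^2s^2)}{U^2s^2}\lesssim\frac{P}{\Gamma_m(Us)}.$$

This event is determined before slot $-s$, so $\Pr(Z\mid\mathcal C_{m,s})\lesssim u(s)\le u(v)$. Consequently,

$$\sum_{s\ge2v}\Pr(Z\cap\mathcal C_{m,s})\lesssim Pu(v)\Lambda_m\le\kappa P,$$

with a constant independent of $\kappa$. Choose $B$, and then $\kappa$, so that all these events, over all gated $m$, cover at most half of the probability of $Z$.

*Step 3: the queues empty in time.* Suppose that $Z$ occurs and none of these events does. We show, by induction on the gated bands, that $Q_m=Y_m$ on $[-v_m,0]$. On the other bands of $S$ this equality always holds.

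Since $v_j\ge w_m$ for gated $j<m$, the induction hypothesis gives $Q_j=Y_j$ on $[-w,0]$ for all $j<m$. Because $\mathcal A_m$ fails, every slot of $[-2v,0]$ is an $m$-alert.

Suppose that band $m$ were busy throughout $[-2v,-v]$. Let $-n$ be the first slot of this busy period and $-s$ its first alert. Then $Q_m(-n)=1$, $s\ge2v$ and $0\le n-s<\ell$. Since $\mathcal B_m$ and $\mathcal C_{m,s}$ fail,

$$Q_m(-v)=1+\sum_{i=s+1}^n\xi_i+\sum_{i=v+1}^s\zeta_i<1,$$

a contradiction. Hence $Q_m=Y_m=0$ at some slot of $[-2v,-v]$. Everything is admitted from then until slot $0$, which completes the induction. All of $S$ is thus idle at slot $0$, and $J\ge P/2$.

*Step 4: the cost.* A weak band that is not gated has $\pi_m=U_m\le PK_m/\kappa$.

For gated $m$, condition on the bands $j<m$. Cut time into pieces, each beginning at an alert and ending just before the next. Within a piece, nothing is admitted after the first idle slot of band $m$. By Lemma 1(a) with $\mu=p_m$, a piece of length $L$ contains on average $\lesssim\epsilon_mL+\sqrt L$ idle slots. This average is also at most $UL$, since $Q_m\ge Y_m$. It is therefore

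$$\lesssim\epsilon_mL+\sum_{d=0}^{L-1}\frac1{\max(1/U,\sqrt d)}=\sum_{d=0}^{L-1}\Big(\epsilon_m+\int_{1/U}^\infty\mathbf 1\{d<x^2\}\frac{dx}{x^2}\Big).$$

Here $d$ is the time since the last alert, which is below $x^2$ with probability $h(x^2)$. By stationarity,

$$\pi_m\lesssim\epsilon_m+\int_{1/U}^\infty\frac{h(x^2)}{x^2}\,dx.$$

By (16), the range $x\ge Uv$ contributes $\lesssim PK_m$. On the remaining range, the union bound gives $h(x^2)\le(1+x^2/w)h(w)$. That range contributes at most $2Uh(w)$, which is $\lesssim PK_m$ by (15) and (16). ∎

Finally, we mix the two rules. Whenever all of $S$ is idle, toss a coin to choose the alert rule or the baseline rule until the next such slot. By the renewal–reward theorem, the resulting frequencies are a convex combination of those of the two rules. The weight $\theta$ of the alert rule can be given any value in $[0,1]$.

Let $C_1\ge1$ be the constant in Proposition 2, and take

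$$\theta=\frac{\delta}{4C_1}\min\Big\{1,\ \min_{m\in S}\frac{b_m}{PK_m}\Big\}.$$

Since $\epsilon_m\le b_m$, every weak $m\in S$ has

$$\pi_m\le\frac{\epsilon_m}{p_m}+\theta C_1(\epsilon_m+PK_m)\le\frac{\epsilon_m}{p_m}+\frac{\delta b_m}2.$$

Thus (9) holds. Moreover, $J\ge\theta P/2\gtrsim\min\{P,\min_mb_m/K_m\}$. By (10), a throughput $\gtrsim f_S\Phi_S$ is stable. Choosing the best $S$ completes the proof of Theorem 1. ∎

## IV. Worked Examples

Large gains require that merging matter. Indeed, $\Phi_S\le F_m=\Psi_{\{m\}}$ for $m\in S$. The gain $\lambda_{\rm s}^*/\lambda_{\rm s}^{\rm c}$ is therefore bounded if the single-band success probabilities are bounded below.

The Rayleigh model of [3] also contains the opposite regime. For $M\ge2$ bands of equal width, it gives $f_S=\exp(-(2^{R/|S|}-1)/\gamma)$. Here $R$ is the secondary spectral efficiency on one band and $\gamma$ is the mean secondary SNR. Take $\gamma=2^{R/M}$. The full set of bands then has $f_S\ge1/e$, while every proper subset has

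$$f_S\le\exp\big(1-2^{R/(M(M-1))}\big).$$

Write $\Phi$ and $\Psi$ for the values at the full set. Once the last bound is below $\Psi$, we have $\lambda_{\rm s}^*\asymp\Phi$ and $\lambda_{\rm s}^{\rm c}\asymp\Psi$. This needs $R$ only of order $\ln\ln(1/\Psi)$. We make this choice below.

In the examples, $p_m=0.5$, $g_m=0.3$ and $\epsilon_m\le0.1$. A *near* user has $r_m=0.3$, as does the second primary user in the first numerical example of [3]. A *distant* user has $r_m\le\epsilon_m$. Condition (2) holds with $\delta=0.2$.

**Two bands.** For any parameters satisfying (2) and $S=\{m,j\}$, we have $\Gamma_m(x)\asymp U_m(x+U_jx^2)$. Hence

$$K_{m,S}\asymp\frac1{U_m}\ln\Big(1+\frac{U_m}{U_j}\Big),$$

which makes (3) explicit for the network of [3]. In our examples with $\epsilon_1=\epsilon_2=\epsilon$, constant admission achieves order $\epsilon^2$. The optimum has order $\epsilon$ if both users are near, $\epsilon/\ln(1/\epsilon)$ if exactly one is near, and $\epsilon^2$ if neither is.

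**One near user and $k$ distant users.** Give each distant user $\epsilon_j=\epsilon$, and give the near user $\epsilon_m=\eta$. For a distant band, $\Gamma_j(x)\ge Px^2$ gives $b_j/K_j\ge b_jP/U_j\gtrsim P\asymp\epsilon^k$. Writing $\Gamma$ and $K$ for the near band, we have $u(t)\asymp\epsilon^k+t^{-k/2}$ and

$$\lambda_{\rm s}^*\asymp\min\{\epsilon^k,\ \eta/K\},\qquad\lambda_{\rm s}^{\rm c}\asymp\eta\,\epsilon^k.$$

To evaluate $K$, split its integral where the two terms of $\Gamma$ in the table are equal. For $k\ge3$, this occurs at $x=\epsilon^{-2k/(k+2)}$.

| | Order of $\Gamma(x)$ | Order of $K$ | Order of $\lambda_{\rm s}^*/\lambda_{\rm s}^{\rm c}$ for $\eta\le\epsilon^2$ |
|---|---|---|---|
| $k=1$ | $x+\epsilon x^2$ | $\ln(1/\epsilon)$ | $1/(\epsilon\ln(1/\epsilon))$ |
| $k=2$ | $\ln(2x)+\epsilon^2x^2$ | $1/(\epsilon\sqrt{\ln(1/\epsilon)})$ | $\sqrt{\ln(1/\epsilon)}/\epsilon$ |
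| $k\ge3$ | $x^{1-k/2}+\epsilon^kx^2$ | $\epsilon^{-k^2/(k+2)}$ | $\epsilon^{-2k/(k+2)}$ |

With four primary users, for instance, the proposed protocol improves on constant admission by a factor of order $\epsilon^{-6/5}$. No causal protocol gains a larger order.

**The largest possible improvement.** For all parameters satisfying (2), $F_m\le\min(U_m,b_m)$. Hence $\Phi_S^M\le\Psi_S$ for every $S$. Since $f_S\le1$, Theorem 1 gives

$$\lambda_{\rm s}^*\lesssim(\lambda_{\rm s}^{\rm c})^{1/M}.$$

The exponent is exact. If all users are near and $\epsilon_m=\epsilon$, then $K_m\asymp1$, so $\lambda_{\rm s}^*\asymp\epsilon$ and $\lambda_{\rm s}^{\rm c}\asymp\epsilon^M$.

## V. Conclusion

Under condition (2), we have determined the maximum secondary stable throughput of the band-merging cooperative network over all causal protocols, up to a factor depending on $M$ and $\delta$. Constant admission can lose an unbounded factor because it leaves the primary idle periods independent. The least cost of aligning them is given, up to constants, by one explicit integral, and a rule built from sensing timers attains it. We have not optimized the constants. The exact boundary of the stability region, the delays and the effect of sensing errors are not determined here.
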